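# Optimal Zeroth-Order Quasar-Convex Optimization with Sparse Solutions: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many function values are needed to minimize an $L$-smooth, $\tau$-quasar-convex function on $\mathbb R^d$ whose minimizer satisfies $\|x^*\|_2\le R$ and $\|x^*\|_1\le\sqrt s\,R$. With $K=LR^2/\varepsilon$, the best known accelerated rate is $\widetilde O(\sqrt{sdK}/\tau)$. We show that it is not optimal in general. A mirror descent method that reuses one rough gradient estimate to shift its queries needs only $\widetilde O(s^{2/3}d^{1/3}K/\tau)$ values. We then prove a lower bound for all randomized algorithms with exact values. In an explicit high-dimensional range, and up to logarithmic factors, the complexity is
$$\min\left\{\frac{sK}{\tau^2},\ \frac{\sqrt{sdK}}{\tau},\ \frac{s^{2/3}d^{1/3}K}{\tau}\right\}.$$
Each term is the smallest in part of this range, and the third has no counterpart in convex optimization. The new upper bound also holds for stochastic evaluations.

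**Key words.** Quasar-convex optimization, zeroth-order optimization, sparsity, oracle complexity

**MSC codes.** 90C26, 90C56, 90C60

## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^d}f(x),\qquad f(x)=\mathbb E_\xi[f(x,\xi)],$$
where $\nabla f$ is $L$-Lipschitz and only function values can be observed. The aim is to find $\hat x$ with $f(\hat x)-f^*\le\varepsilon$, where $f^*=\min f$, from as few values as possible. We assume that a minimizer is approximately sparse.

**Assumption 1.1.** For some $R>0$ and some integer $1\le s\le d$, a minimizer $x^*$ satisfies $\|x^*\|_2\le R$ and $\|x^*\|_1\le\sqrt s\,R$.

Every $s$-sparse vector of norm at most $R$ qualifies. The gradients of $f$ may be dense. Throughout, $K:=LR^2/\varepsilon\ge1$.

**Sparse solutions for convex functions.** Accelerated random search needs $O(d\sqrt K)$ values [18]. Gorbunov, Dvurechensky and Gasnikov [13] showed that a mirror step adapted to the 1-norm gives $\widetilde O(\sqrt{sdK})$ with momentum and $\widetilde O(sK)$ without it. Dorn et al. [9] proved that the accelerated Euclidean and 1-norm rates are optimal for convex functions in suitable accuracy ranges. Other dimension-insensitive methods exploit sparse solutions [17] or sparse gradients [6, 20].

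**Quasar-convex functions.** The following relaxation of convexity appears in the learning of linear dynamical systems [14] and of generalized linear models [19].

**Assumption 1.2.** For some $\tau\in(0,1]$, the same minimizer satisfies
$$\langle\nabla f(x),x-x^*\rangle\ge\tau\,(f(x)-f^*)\qquad\text{for all }x\in\mathbb R^d.$$

With gradients, the deterministic complexity is $\widetilde\Theta(\sqrt K/\tau)$ [15]. With values only, Farzin et al. [11] obtained $O(dK/\tau)$. Gbaguidi and Hermant [12] then adapted the continuized Nesterov method [10, 19] and obtained $O(d\sqrt K/\tau)$. With a mirror step, their bound becomes $\widetilde O(\sqrt{sdK}/\tau)$.

**The challenge of the joint dependence on $d$ and $\tau$.** Each of these accelerated rates is the convex rate with $K$ replaced by $K/\tau^2$. The same holds for plain mirror descent, which needs $\widetilde O(sK/\tau^2)$ values. One might therefore expect this substitution to give the optimal complexity. The existing lower bounds do not decide the question: [15] concerns gradient oracles, and [9] concerns convex functions.

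**A shifted mirror step as an alternative.** The obstacle for mirror descent is a variance of order $\|\nabla f\|_2^2$. Momentum compensates for it by a decrease of $f$, and each decrease can be used only once. We instead compute a rough descent direction and query the function at the mirror iterate shifted along it. This strengthens the inequality of Assumption 1.2. The same direction remains useful for many iterations, because an iterate that moves little in the 1-norm cannot adapt to the error in the estimate.

**Contributions.** In Section 2 we introduce the method. In Section 3 we show that it gives the complexity $\widetilde O(s^{2/3}d^{1/3}K/\tau)$, which is smaller than both previous rates when $K^3\ll d/s\ll\tau^{-3}$. We also prove that the best of the three rates is optimal in a high-dimensional range. This identifies, within that range, exactly when the method of [12] is optimal.

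## 2. Zeroth-order shifted mirror descent

Let $d\ge2$ and $\ell=\log(2d)$. The letters $c,C$ denote positive absolute constants, which may change between occurrences unless they carry an index. We use the norm and prox-function
$$\|z\|^2=\|z\|_2^2+\frac{\|z\|_1^2}{s},\qquad h(z)=\frac12\|z\|_2^2+\frac{\mathrm e^2\ell}{2s}\|z\|_\kappa^2,\qquad\kappa=1+\frac1\ell.$$
Let $V(a,b)=h(b)-h(a)-\langle\nabla h(a),b-a\rangle$. The function $\frac12\|\cdot\|_\kappa^2$ is $(\kappa-1)$-strongly convex for $\|\cdot\|_\kappa$ [5], and $\|z\|_1\le\mathrm e\|z\|_\kappa$. Hence
$$V(a,b)\ge\tfrac12\|a-b\|^2,\qquad V(0,x^*)\le5\ell R^2,\qquad\langle g,z\rangle\le\sqrt s\,\|g\|_\infty\|z\|.\tag{2.1}$$

### 2.1. Our Method

One oracle call draws independent $\xi$ and $v\sim\mathcal N(0,I_d)$, and uses two values to form
$$g_\alpha(y)=\frac{f(y+\alpha v,\xi)-f(y,\xi)}{\alpha}\,v.$$

The method runs in epochs of length $m$. Put $p=1/m$ and start from $z_0=\bar z=0$. An epoch has three parts.

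1. Let $\bar G$ be the average of $m$ independent calls to $g_\alpha(\bar z)$.
2. For $t=0,\dots,m-1$, use a fresh call to compute
$$\begin{aligned}y_t&=z_t-\gamma\bar G,\\ z_{t+1}&=\underset{\|z\|_2\le R}{\operatorname{argmin}}\ \big\{\eta\langle g_\alpha(y_t),z\rangle+(1-p)V(z_t,z)+pV(\bar z,z)\big\}.\end{aligned}\tag{ZO-SMD}$$
3. Draw the next anchor $\bar z$ uniformly from $z_0,\dots,z_{m-1}$, and start the next epoch from $z_m$.

The output $\hat y$ is drawn uniformly from the points $y_t$ of all epochs.

*Remark 2.1.* Querying at a shifted point is the extragradient idea [16], and the attraction to an anchor comes from variance-reduced versions of it [2, 8]. Those methods compute the full operator at the anchor and use it as a control variate. Here $m$ can be much smaller than $d$, so the error of $\bar G$ is much larger than $\nabla f(\bar z)$ itself.

### 2.2. Analysis Tool: Gaussian comparison

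We use the stochastic model of [12].

**Assumption 2.2.** Each $f(\cdot,\xi)$ has an $L(\xi)$-Lipschitz gradient, with $\mathbb E[L(\xi)^2]\le L^2$. For some $\rho\ge1$ and $\sigma\ge0$,
$$\mathbb E\|\nabla f(x,\xi)\|_2^2\le\rho\|\nabla f(x)\|_2^2+\sigma^2\qquad\text{for all }x.$$

Exact evaluations correspond to $\rho=1$ and $\sigma=0$. Set
$$\vartheta=(s/d)^{1/3},\qquad m=\lceil8\rho\vartheta d\rceil,\qquad\zeta=2\alpha Ld^{3/2},\qquad\bar\sigma^2=\sigma^2/\rho+\zeta^2.$$
Taylor's inequality and $\mathbb E\|v\|_2^6\le15d^3$ give
$$g_\alpha(y)=\langle\nabla f(y,\xi),v\rangle v+e,\qquad\mathbb E\|e\|_2^2\le\zeta^2.\tag{2.2}$$
Since $\mathbb E\|v\|_\infty^4\le C\ell^2$, the Cauchy–Schwarz inequality yields
$$\|\mathbb Eg_\alpha(y)-\nabla f(y)\|_2\le\zeta,\qquad\mathbb E\|g_\alpha(y)\|_\infty^2\le C_1\rho\ell\big(\|\nabla f(y)\|_2^2+\bar\sigma^2\big).\tag{2.3}$$

We use the Sudakov–Fernique inequality in the following form [1, Theorem 2.2.3]. If two Gaussian processes have equal means and $\mathbb E(X_z-X_{z'})^2\le\mathbb E(Y_z-Y_{z'})^2$ for all $z,z'$, then $\mathbb E\sup X\le\mathbb E\sup Y$. For the continuous processes below, it follows from the finite case by monotone convergence.

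**Lemma 2.3.** *Suppose that Assumption 2.2 holds. Fix $\bar z$, let $\bar G$ be as in step 1, and let $0<\gamma\le\vartheta/(160L)$. Let $z$ be any bounded random point, possibly depending on $\bar G$, and put $y=z-\gamma\bar G$. Then*
$$\mathbb E\langle\nabla f(y),\bar G\rangle\ge\tfrac18\mathbb E\|\nabla f(y)\|_2^2-C_2\ell L^2\,\mathbb E\|z-\bar z\|^2-2\bar\sigma^2.$$

*Proof.* Put $\bar g=\nabla f(\bar z)$, $\Gamma=\|\bar g\|_2^2+\bar\sigma^2$ and $\Delta(z)=\nabla f(z)-\bar g$. By smoothness,
$$\langle\nabla f(y),\bar G\rangle\ge\langle\bar g,\bar G\rangle+\langle\Delta(z),\bar G\rangle-\gamma L\|\bar G\|_2^2.\tag{2.4}$$

Let $G_i=\nabla f(\bar z,\xi_i)$. Let $\beta_i\sim\mathcal N(0,1)$ be the component of $v_i$ along $G_i$, and let $P_i$ be the projection onto $G_i^\perp$. If $G_i=0$, any fixed direction may be used. By (2.2), $\bar G=A+B+e$, where
$$A=\frac1m\sum_i\beta_i^2G_i,\qquad B=\frac1m\sum_i\beta_i\|G_i\|_2P_iv_i,\qquad\mathbb E\|e\|_2^2\le\zeta^2.$$
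We have $\mathbb E\|A\|_2^2\le\|\bar g\|_2^2+3\rho\Gamma/m\le2\Gamma$. Given all $(\xi_i,\beta_i)$, the vector $B$ is centered Gaussian with covariance at most $b^2I$, where
$$b^2=\frac1{m^2}\sum_i\beta_i^2\|G_i\|_2^2,\qquad\mathbb Eb^2\le\frac{\Gamma}{8\vartheta d}.$$
Consequently $\mathbb E\|\bar G\|_2^2\le10\Gamma/\vartheta$, and
$$\gamma L\,\mathbb E\|\bar G\|_2^2\le\frac\Gamma{16},\qquad\mathbb E\langle\bar g,\bar G\rangle\ge\frac34\Gamma-2\bar\sigma^2,\qquad\mathbb E|\langle\Delta(z),A+e\rangle|\le\frac\Gamma8+12L^2\mathbb E\|z-\bar z\|_2^2.$$

It remains to treat $B$. Set $a=L^2\,\mathbb E\|v\|_\infty^2/s\le C\ell L^2/s$. Conditionally on all $(\xi_i,\beta_i)$, compare the processes
$$X_w=-\langle\Delta(w),B\rangle-a\|w-\bar z\|_1^2,\qquad Y_w=bL\langle w-\bar z,v\rangle-a\|w-\bar z\|_1^2.$$
The map $\Delta$ is $L$-Lipschitz, so the comparison applies. Since $\sup_wY_w=b^2L^2\|v\|_\infty^2/(4a)$, we get $\mathbb E\sup_wX_w\le s\,\mathbb Eb^2/4\le\Gamma/32$. Therefore
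$$\mathbb E\langle\Delta(z),B\rangle\ge-\Gamma/32-a\,\mathbb E\|z-\bar z\|_1^2.$$

Substituting these bounds in (2.4) gives
$$\mathbb E\langle\nabla f(y),\bar G\rangle\ge\Gamma/2-C\ell L^2\mathbb E\|z-\bar z\|^2-2\bar\sigma^2.$$
Smoothness also gives $\mathbb E\|\nabla f(y)\|_2^2\le4\Gamma+3L^2\mathbb E\|z-\bar z\|_2^2$, and the lemma follows. ∎

## 3. Convergence results

We begin with the guarantee for (ZO-SMD).

**Theorem 3.1.** *Suppose that Assumptions 1.1, 1.2 and 2.2 hold. Let $0<\gamma\le c_1\vartheta/L$ and $\eta=\gamma/(8C_1\rho s\ell)$, and let $T$ be a multiple of $m$. After $T$ iterations, (ZO-SMD) has used $4T$ function values, and*
$$\mathbb Ef(\hat y)-f^*\le\frac1\tau\left(\frac{80C_1\rho s\ell^2R^2}{\gamma T}+3\gamma\bar\sigma^2+2R\zeta\right).\tag{3.1}$$

*Sketch of Proof.* The gradient term in Lemma 2.3 cancels the variance of the mirror step. The attraction to the anchor cancels the distance term. These two requirements force $\gamma L\lesssim(s/d)^{1/3}$. The details are in Section 4.

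Tuning the parameters gives the following complexity.

**Theorem 3.2.** *Under the same assumptions, take $\alpha=\tau\varepsilon/(64LRd^{3/2})$. A point with $\mathbb Ef(\hat y)-f^*\le\varepsilon$ can be computed from*
$$C\ell^2\left(\rho\min\left\{\frac{sK}{\tau^2},\ \frac{s^{2/3}d^{1/3}K}{\tau}\right\}+\frac{s\sigma^2R^2}{\tau^2\varepsilon^2}\right)$$
*function values.*

We now turn to optimality. Let $\mathsf N$ be the least $N$ for which some randomized algorithm, using $N$ exact values, finds an $\varepsilon$-solution with probability at least $2/3$ for every $L$-smooth $f$ satisfying Assumptions 1.1 and 1.2. The algorithm knows all the parameters, and its queries and output are unrestricted. Define
$$\mathcal M=\min\left\{\frac{sK}{\tau^2},\ \frac{\sqrt{sdK}}{\tau},\ \frac{s^{2/3}d^{1/3}K}{\tau}\right\}=\frac{sK}{\tau\max\{\tau,\ (sK/d)^{1/2},\ (s/d)^{1/3}\}}.$$

**Theorem 3.3.** *For all parameters, $\mathsf N\le C\ell^2\mathcal M$. If moreover*
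$$K\ge C_0\ell,\qquad d\ge sK/\tau,\qquad s^2\ge\ell\mathcal M,\tag{3.2}$$
*then $\mathsf N\ge c\,\mathcal M/\ell$.*

*Sketch of Proof.* The upper bound combines Theorem 3.2, the rate of [12] (see Appendix B), and Markov's inequality. For the lower bound, we hide a sparse signal in dense gradient noise. An algorithm can try to learn the signal, or it can descend along the noise. Descent opens a gate to a new stage, in which the noise is drawn afresh. We balance the costs of the two strategies in Section 5.

The last condition in (3.2) holds whenever $s\ge\ell K/\tau^2$. Thus (3.2) covers every $\tau\in(0,1]$ and every ratio $d/s\ge K/\tau$, once $s$ and $K$ are large enough. Table 1 lists the three regimes.

| Range of $d/s$ | Complexity | Method |
|---|---|---|
| $d/s\le\min\{K^3,\ K/\tau^2\}$ | $\sqrt{sdK}/\tau$ | continuized Nesterov [12] |
| $K^3\le d/s\le\tau^{-3}$ | $s^{2/3}d^{1/3}K/\tau$ | (ZO-SMD) |
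| $d/s\ge\max\{\tau^{-3},\ K/\tau^2\}$ | $sK/\tau^2$ | plain mirror descent |

*Table 1. Optimal number of exact function values under (3.2), up to logarithmic factors.*

**Comparison with Gbaguidi and Hermant [12].** Under (3.2), their rate is optimal in the first row of Table 1. It is polynomially suboptimal in the interior of the other two rows.

For example, let $K$ be polylogarithmic, $s=1$ and $\tau=d^{-1/2}$. Both earlier methods then need about $d$ values, whereas Theorem 3.2 needs about $d^{5/6}$. More generally, for such $K$ and up to logarithms, the earlier bounds fall below the cost $d$ of one full gradient when $\tau\gg(s/d)^{1/2}$. The new bound does so when $\tau\gg(s/d)^{2/3}$, and Theorem 3.3 shows that this threshold is sharp for $s\gg\sqrt d$.

The middle row requires $K\le1/\tau$, so it disappears for convex functions. We do not claim optimality outside (3.2). The minimizers in our lower bound satisfy Assumption 1.1 but are not exactly $s$-sparse.

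## 4. Proofs of Convergence

### 4.1. Proof of Theorem 3.1

Write $V_t=V(z_t,x^*)$ and $\bar V=V(\bar z,x^*)$. The objective in (ZO-SMD) is $h$ plus an affine function. Optimality of $z_{t+1}$ therefore gives
$$\eta\langle g_\alpha(y_t),z_{t+1}-x^*\rangle\le(1-p)V_t+p\bar V-V_{t+1}-(1-p)V(z_t,z_{t+1})-pV(\bar z,z_{t+1}).$$
By (2.1), the triangle inequality and $p\le1/4$,
$$(1-p)V(z_t,z_{t+1})+pV(\bar z,z_{t+1})\ge\tfrac14\|z_{t+1}-z_t\|^2+\tfrac p4\|z_t-\bar z\|^2.$$
Young's inequality then yields
$$\eta\langle g_\alpha(y_t),z_t-x^*\rangle\le(1-p)V_t+p\bar V-V_{t+1}-\tfrac p4\|z_t-\bar z\|^2+\eta^2s\|g_\alpha(y_t)\|_\infty^2.\tag{4.1}$$

We take expectations. Since $z_t-x^*=(y_t-x^*)+\gamma\bar G$, Assumption 1.2 and (2.3) bound the left side from below by
$$\eta\Big(\tau\,\mathbb E[f(y_t)-f^*]+\gamma\,\mathbb E\langle\nabla f(y_t),\bar G\rangle-2R\zeta\Big).$$
By the choice of $\eta$, the last term of (4.1) has expectation at most $\frac{\eta\gamma}8(\mathbb E\|\nabla f(y_t)\|_2^2+\bar\sigma^2)$.

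Apply Lemma 2.3 conditionally on the previous epochs. The gradient terms cancel. Since $m\le9\rho s/\vartheta^2$,
$$\frac{\eta\gamma C_2\ell L^2}{p/4}=\frac{C_2\gamma^2L^2m}{2C_1\rho s}\le\frac{9C_2c_1^2}{2C_1}\le1$$
for small $c_1$, so the distance terms can be dropped. We obtain
$$\eta\tau\,\mathbb E[f(y_t)-f^*]\le\mathbb E[(1-p)V_t+p\bar V-V_{t+1}]+\eta(3\gamma\bar\sigma^2+2R\zeta).$$

Over one epoch, the terms in brackets on the right sum to $V_0-V_m+\bar V-\frac1m\sum_{t<m}V_t$. The last average is the conditional expectation of the next value of $\bar V$. The sum over all epochs thus telescopes in expectation to at most $2V(0,x^*)\le10\ell R^2$. Dividing by $\eta\tau T$ proves (3.1). ∎

### 4.2. Proof of Theorem 3.2

The choice of $\alpha$ gives $\zeta=\tau\varepsilon/(32R)$. Set
$$\gamma=\min\left\{\frac{c_1\max\{\vartheta,\tau\}}L,\ \frac{\rho\tau\varepsilon}{24\sigma^2}\right\}.$$
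Then $3\gamma\bar\sigma^2+2R\zeta\le\tau\varepsilon/4$. It suffices to take $T\ge C\rho s\ell^2R^2/(\gamma\tau\varepsilon)$, which is the stated bound, in each of the following cases.

If $\vartheta\ge\tau$, apply Theorem 3.1. Rounding $T$ up to a multiple of $m$ adds at most $9\rho s/(\vartheta\tau)$ iterations.

If $\vartheta<\tau$, use plain mirror descent with the same $\eta$, that is, take $y_t=z_t$ and $p=0$. Inequality (4.1) still holds. As $\|\nabla f\|_2^2\le2L(f-f^*)$ and $\gamma\le\tau/L$, its last term has expectation at most $\eta\big(\frac\tau4\mathbb E[f(y_t)-f^*]+\frac\gamma8\bar\sigma^2\big)$. Summing gives (3.1) with the right side doubled. ∎

## 5. Proof of the Lower Bound

Assume (3.2). We fix absolute constants in this order: a small $\nu$, a large $C_3$, and a large $C_0$. Until $\nu$ is fixed in Lemma 5.1, the constants $C$ do not depend on it. Set
$$K'=\frac K{C_0\ell}\ge1,\qquad\theta=\frac1{16}\max\Big\{\tau,\ \sqrt{sK'/d},\ (s/d)^{1/3}\Big\}\le\frac1{16},\qquad\mathcal M'=\frac{sK'}{16\tau\theta},$$
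$$n=\left\lfloor\frac{\min\{1,16K'\theta\}}\tau\right\rfloor\ge1,\qquad H^2=\frac{32C_3\theta}\tau,\qquad R_0=30H\sqrt{K'},\qquad\delta=\nu^4\theta.$$
These choices give
$$\frac{\mathcal M}{C_0\ell}\le\mathcal M'\le\frac{\mathcal M}{\sqrt{C_0\ell}},\qquad H^2\ge C_3(1+n\theta),\qquad n\le K'H^2.\tag{5.1}$$
By (3.2), we also have $n\le1/\tau\le s/2$ and $d':=d-s\ge d/2$.

### 5.1. The hard function

Write points as $y=(w,x)\in\mathbb R^s\times\mathbb R^{d'}$. An instance consists of orthonormal vectors $v_1,\dots,v_n\in\mathbb R^s$ and vectors $u,b_1,\dots,b_n\in\mathbb R^{d'}$. We call it *admissible* if, for all $i$,
$$\|u\|_2^2\le\theta,\qquad\|u\|_1\le\tfrac12\sqrt s\,R_0,\qquad\|b_i\|_2\le2,\qquad\langle b_i,u\rangle\le-\theta/2.$$
In this subsection the instance is admissible. Put $t_j=\langle v_j,w\rangle$ and $a_i=\langle b_i,x\rangle$. The minimizer will be
$$y^*=\Big(11\sum_{j<n}v_j+(H+1)v_n,\ u\Big).$$
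By (5.1), $\|y^*\|_2\le R_0/2$ and $\|y^*\|_1\le\sqrt s\,R_0$. For any function $g$, we write $Dg(y)=\langle\nabla g(y),y-y^*\rangle$.

Fix two smooth nondecreasing functions. The first, $\chi$, equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The second, $\omega$, is odd, equals the identity on $[-1,1]$, is constant on $[2,\infty)$, and has $\omega'\le1$.

**Gates.** Each coordinate $t_j$ carries a nonincreasing potential that is flat on $[-\delta,\delta]$:
$$\begin{aligned}U_j(t)&=\int_t^\infty\min\{(|z|-\delta)_+,\ \theta,\ (10-z)_+\}\,dz\qquad(j<n),\\ U_n(t)&=\int_t^\infty\min\{(|z|-\delta)_+,\ (H-z)_+\}\,dz.\end{aligned}$$
A gate is opened by tilting its flat part. For this we use $W(t,\lambda)=\lambda^2\omega(t/\lambda)$ for $\lambda>0$, and $W=0$ for $\lambda\le0$. The function $W$ has a Lipschitz gradient and $|\partial_\lambda W|\le6\lambda_+$. Moreover $\partial_tW\ge0$, and for $\lambda>0$ it equals $\lambda$ when $|t|\le\lambda$ and vanishes when $|t|\ge2\lambda$.

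**Stages.** As in [4], the active stage is determined by the last coordinate that has moved. Let $M_i$ be the $\ell_{2+\log_2n}$ norm of the vector $((t_j-1)_+)_{i\le j<n}$, with $M_n=0$. With the convention $t_0=+\infty$, define
$$\phi_i=\chi(t_{i-1}-6)\,\chi(3-M_i),\qquad\psi_i=\chi(t_{i-1}-5)\,\chi(4-M_i).$$
If $\psi_i>0$, then $t_{i-1}>5$ and $t_j<5$ for $i\le j<n$. So at most one $\psi_i$ is positive at any point, and we then call stage $i$ *active*. Also $\psi_i=1$ wherever $\phi_i>0$.

Where $M_i\in[2,4]$, its partial derivatives in the $t_j$ are nonnegative and sum to at most $2$. They vanish unless $t_j\in(1,5]$. The Hessian of $M_i$ there has norm at most $C\ell$. Hence, for $g\in\{\phi_i,\psi_i\}$,
$$\|\nabla g\|_2\le C,\qquad|Dg|\le C,\qquad\|\nabla^2g\|\le C\ell\quad\text{a.e.}\tag{5.2}$$

**Opening rule.** The correlation of $x$ with $b_i$ is measured by
$$e_i(x)=\nu^2\big(|a_i|-\nu(\theta+\|x\|_2^2)\big).$$
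Where $e_i>0$, we have $a_i\ne0$ and $\|x\|_2\le2/\nu$, so that
$$e_i\le\nu,\qquad\|\nabla e_i\|_2\le6\nu^2,\qquad|De_i|\le18\nu,\qquad\|\nabla^2e_i\|\le2.\tag{5.3}$$
We distribute $e_i$ over the following gates by setting
$$\Lambda_{ij}=\theta\,\omega\big(e_i/\theta-(j-i)\big)\quad(i\le j<n),\qquad\Lambda_{in}=e_i-(n-i)\theta,\qquad\lambda_{ij}=\psi_i\Lambda_{ij}.$$
Then $\Lambda_{ij}>0$ exactly when $j<i+e_i/\theta$, and
$$(e_i)_+\le\sum_{j\ge i}(\Lambda_{ij})_+\le2(e_i)_+.\tag{5.4}$$
Among the positive $\Lambda_{ij}$, at most three have a nonzero derivative with respect to $e_i$, and each such derivative is at most $1$.

Finally, let $r(x)=(\|x\|_2-\sqrt\theta)_+^2$ and
$$F=\sum_{j=1}^nU_j(t_j)+r(x)+\sum_{i=1}^n\Big[\nu^3\phi_i\,\omega(a_i)-\sum_{j=i}^nW(t_j,\lambda_{ij})\Big].\tag{5.5}$$
At most one bracket is nonzero at any point, and its absolute value is at most $C$. Hence $F\ge U_n(t_n)-C$ and $F(y^*)\le C$. Lemma A.1 shows that $F$ is $C\ell$-smooth.

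**Lemma 5.1.** *For $\nu$ small enough and $C_3$ large enough,*
$$DF\ge\max\{\nu^3\theta/4,\ F-H^2\}\qquad\text{wherever }F\ge H^2/16.$$

*Proof.* Let $i$ be the active stage. If there is none, omit all terms indexed by $i$. Define the slopes
$$S_j=-U_j'(t_j)+\partial_tW(t_j,\lambda_{ij})\ge0,\qquad S=\sum_jS_j,$$
with $\lambda_{ij}=0$ for $j<i$. A slope is positive only if $t_j$ lies at least $1$ below its value at $y^*$. Since $r$ is the squared distance to a convex set containing $u$, we have $Dr\ge2r$. Therefore
$$DF\ge S+2r-6\sum_{j:\lambda_{ij}>0}\lambda_{ij}|D\lambda_{ij}|+\nu^3D\big(\phi_i\omega(a_i)\big).\tag{5.6}$$
By (5.2)–(5.4),
$$\sum_{j:\lambda_{ij}>0}|D\lambda_{ij}|\le C\nu.\tag{5.7}$$
Using $Da_i=a_i-\langle b_i,u\rangle$ and admissibility,
$$D\big(\phi_i\omega(a_i)\big)\ge\tfrac\theta2\,\phi_i\,\omega'(a_i)-C\min\{|a_i|,1\}\,\mathbf 1_{\phi_i>0}.\tag{5.8}$$

*Step 1: a coarse bound.* By (5.7) and (5.8), the bracket in (5.5) contributes at least $-C$ to $DF$. Each $U_j$ is nonincreasing and convex on $(-\infty,0]$, so $DU_j\ge U_j(t_j)-U_j((t_j)_+)$. For $j<n$ we have $U_j(0)\le10\theta$. It follows that
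$$DF\ge F-U_n((t_n)_+)-C(1+n\theta)\ge F-U_n((t_n)_+)-H^2/64,$$
by (5.1) with $C_3$ large. As $U_n(0)\le H^2/4$, this proves $DF\ge F-H^2$.

If $t_n>H-1$, then $U_n(t_n)\le1/2$. In that case $F\ge H^2/16$ implies $DF\ge H^2/32\ge\theta$, and we are done.

*Step 2: the case $t_n\le H-1$.* Suppose that $\lambda_{ij}>0$. If $|t_j|\le\lambda_{ij}$, then $\partial_tW=\lambda_{ij}$. Otherwise $-U_j'(t_j)\ge\lambda_{ij}/2-\delta$, because $\lambda_{ij}\le2\theta$ and $t_j<5$ for $j<n$, while $\lambda_{in}\le1$. In both cases
$$S_j\ge\lambda_{ij}/2-\delta.\tag{5.9}$$
In particular $\max_j\lambda_{ij}\le2(S+\delta)$. By (5.7), the sum in (5.6) is at most $C\nu(S+\delta)$.

If $\phi_i>0$, then $\psi_i=1$. Summing (5.9) over the at most $(e_i)_+/\theta+1$ positive terms and using (5.4) gives $S\ge(e_i)_+/4-\delta$. Since $\|x\|_2^2\le2r+2\theta$, the definition of $e_i$ yields
$$|a_i|\le4\nu^{-2}(S+\delta)+\nu(3\theta+2r).$$
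Insert this in (5.8) and then in (5.6). For small $\nu$ we obtain
$$DF\ge\tfrac12S+r+\tfrac12\nu^3\theta\,\phi_i\,\omega'(a_i)-C\nu^4\theta.\tag{5.10}$$

If $t_j\in[1,9]$ for some $j<n$, then $S\ge\theta$. Otherwise, let $i-1$ be the largest index in $\{0,\dots,n-1\}$ with $t_{i-1}>9$. Then $M_i=0$ and $\phi_i=1$. If $|a_i|\le1$, the third term of (5.10) equals $\nu^3\theta/2$. If $|a_i|>1$, then $\|x\|_2>1/2$ and $r\ge1/16\ge\theta$. In every case $DF\ge\nu^3\theta/4$ for small $\nu$. ∎

We now turn $F$ into a quasar-convex function. Let $q=256C_3/\nu^3$ and
$$\varphi(z)=\int_{-\infty}^z\min\left\{1,\ \Big(\frac{(z'-H^2/16)_+}{2H^2}\Big)^{q-1}\right\}dz',\qquad\varepsilon_0=\tfrac12\varphi(H^2/8)=cH^2.$$
For $L_1=C\ell$ with $C$ large enough, define
$$f(y)=\chi\big(3-\|y\|_2/R_0\big)\,\varphi(F(y))+L_1\big(\|y\|_2-R_0\big)_+^2.$$

**Lemma 5.2.** *The function $f$ is $C\ell$-smooth, $f(y^*)=0=\min f$, and $Df\ge\tau f$. If $f(y)\le\varepsilon_0$, then $\|y\|_2\le2R_0$ and $|t_n|>\delta$.*

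*Proof.* Let $g=\varphi(F)\ge0$. Then $g(y^*)=0$, since $F(y^*)\le H^2/16$.

Where $\varphi''(F)\ne0$, we have $F\le3H^2$. As $F$ is $C\ell$-smooth and bounded below by $-C$, this implies $\|\nabla F\|_2^2\le C\ell H^2$. Since $\varphi''\le C/H^2$, the function $g$ is $C\ell$-smooth.

Suppose that $0\le F-H^2/16\le2H^2$. Then $g\le2H^2\varphi'(F)/q$, and Lemma 5.1 gives
$$Dg\ge\frac{q\nu^3\theta}{8H^2}\,g=\tau g.$$
For larger $F$ we have $Dg=DF\ge F-H^2\ge g$. For smaller $F$, both $g$ and $Dg$ vanish.

On the ball of radius $3R_0$, smoothness gives $g\le C\ell R_0^2$ and $\|\nabla g\|_2\le C\ell R_0$. Hence $f$ is $C\ell$-smooth. The cutoff varies only where $2R_0\le\|y\|_2\le3R_0$, and its derivative contributes at least $-C\ell R_0^2$ to $Df$. The last term of $f$, call it $g_1$, satisfies $Dg_1\ge2g_1$, and $g_1\ge L_1R_0^2$ on this shell. For $L_1$ large enough, $Df\ge\tau f$ follows.

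Finally, if $\|y\|_2>2R_0$, then $f\ge L_1R_0^2>\varepsilon_0$. If $\|y\|_2\le2R_0$ and $|t_n|\le\delta$, then $F\ge(H-\delta)^2/4-C\ge H^2/8$, so $f\ge2\varepsilon_0$. ∎

The rescaled function $(\varepsilon/\varepsilon_0)f(R_0\,\cdot/R)$ satisfies Assumptions 1.1 and 1.2. Its smoothness constant is at most $C\ell K'\varepsilon/R^2$, which is at most $L$ for $C_0$ large. It is therefore enough to bound the cost of reaching $f\le\varepsilon_0$.

### 5.2. Proof of Theorem 3.3

**The random instance.** Let $(v_j)$ be a uniformly random orthonormal family, as in [7]. Set
$$k=\frac{sR_0^2}{6\theta}=\frac{4800C_3sK'}\tau,\qquad\beta^2=\frac{3\theta}{4k}.$$
By (3.2), $k/d'\le C/C_0$. Let the coordinates of $u$ independently equal $\beta$ with probability $k/d'$ and $0$ otherwise. Let $b_i=Z_i-u$, where $Z_i\sim\mathcal N(0,I/d')$. All these choices are independent.

By Chebyshev's inequality, $\|u\|_2^2\in[5\theta/8,\theta]$ with probability at least $1-36/k\ge0.99$. In that event $\|u\|_1\le\theta/\beta\le\sqrt s\,R_0/2$. Given such a $u$, Gaussian tail bounds show that $\|Z_i\|_2\le3/2$ and $\langle Z_i,u\rangle\le\theta/8$ for all $i$, except with probability $2n\exp(-\theta d'/128)$. Since $\theta d'\ge\tau d/32\ge C_0\ell/32$, the instance is admissible with probability at least $9/10$.

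Consider an algorithm that makes $N\le c_2\mathcal M'$ queries, where $c_2$ is small. The choices of $\theta$, $n$ and $k$ give
$$k/\theta\ge\mathcal M',\qquad n\theta d'\ge\mathcal M'/64.\tag{5.11}$$

**A simulated oracle.** The simulation keeps an index $I$, initially $1$, and has access only to the $v_j$ with $j<I$. A query with $\|y\|_2\ge3R_0$ is answered exactly, since its value does not depend on the instance. For any other query, the simulation proceeds as follows.

1. It sets $t_j=0$ for $j\ge I$ and finds the active stage $i$, if there is one. Necessarily $i\le I$.
2. It observes $a_i=\langle b_i,x\rangle$. If $e_i>0$, it replaces $I$ by $\max\{I,\ i+\lceil e_i/\theta\rceil\}$. It stops if $I>n$.
3. It returns the value of the formula for $f$, with $t_j=0$ for $j\ge I$ and the updated $I$.

Suppose that the true coordinates satisfy $|t_j|\le\delta$ for all $j\ge I$ before the update. Then the answer is exact. Indeed, these coordinates do not affect $\phi_i$, $\psi_i$ or $U_j$, and $\lambda_{ij}\le0$ for all $j\ge I$ after the update.

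Given the past of the simulation, each $v_j$ with $j\ge I$ is uniform on the unit sphere of a subspace of dimension at least $s/2$. For a query or an output of norm at most $3R_0$, it follows that
$$\mathbb P(|t_j|>\delta)\le2\exp\Big(-\frac{s\delta^2}{36R_0^2}\Big)=2\exp\Big(-\frac{c\,s^2}{\mathcal M'}\Big)\le2\exp\big(-c\sqrt{C_0}\,\ell\big).$$
There are at most $(N+1)n\le2d^3$ such events. For $C_0$ large, none of them occurs with probability at least $9/10$.

**The last gate stays closed.** Let $\Pi_i$ be the orthogonal projection onto the span of the vectors $x$ observed in stage $i$, and put $B_i=\|\Pi_ib_i\|_2$. Each such $x$ satisfies $|a_i|\le B_i\|x\|_2$, so
$$e_i\le\nu^2\Big(\frac{B_i^2}{4\nu}-\nu\theta\Big).$$
If $e_i>0$, then $B_i^2>4\nu^2\theta$, and therefore $\lceil e_i/\theta\rceil\le B_i^2/(\nu^2\theta)$. The intervals $[i,\,i+\lceil e_i/\theta\rceil)$ produced by the updates cover $[1,I)$. At the end of the simulation we thus have
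$$I-1\le\frac1{\nu^2\theta}\sum_{i=1}^nB_i^2.$$
Lemma A.2 and (5.11) now give
$$\mathbb E[I-1]\le\frac2{\nu^2}\left[n\Big(\frac{2k}{d'}+\sqrt{\frac{\theta N}k}\Big)+\frac N{\theta d'}\right]\le\frac n{10},$$
for $C_0$ large and $c_2$ small. Hence $\mathbb P(I>n)\le1/10$.

**Conclusion.** With probability at least $4/5$, the simulation agrees with the true run and ends with $I\le n$, and the output has either $\|y\|_2>3R_0$ or $|t_n|\le\delta$. If the instance is admissible, Lemma 5.2 shows that this output is not an $\varepsilon_0$-solution.

So the probability that the instance is admissible and the algorithm succeeds is at most $1/5$. A valid algorithm would make this probability at least $\frac23\cdot\frac9{10}$. Therefore $\mathsf N>c_2\mathcal M'\ge c\mathcal M/\ell$. ∎

## Appendix A. Technical lemmas

**Lemma A.1.** *For an admissible instance, $F$ is $C\ell$-smooth.*

*Proof.* The $v_j$ are orthonormal and $|U_j''|\le1$, so the first two terms of (5.5) are $C$-smooth.

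Each bracket is $C^1$ with a locally Lipschitz gradient. The kink of $|a_i|$ plays no role, because $e_i<0$ near $a_i=0$. The brackets vanish outside disjoint open sets, so it suffices to bound the Hessian of one bracket almost everywhere. For $\phi_i\omega(a_i)$, the bound $C\ell$ follows from (5.2).

For the remaining sum, only indices with $\lambda_{ij}>0$ contribute. The terms $\partial_t^2W\,v_jv_j^\top$ act in orthogonal directions. The Hessian therefore has norm at most
$$C\Big(1+\sum_j\|\nabla\lambda_{ij}\|_2\Big)^2+C\sum_j\lambda_{ij}\|\nabla^2\lambda_{ij}\|.$$
By (5.2)–(5.4), $\sum_j\|\nabla\lambda_{ij}\|_2\le C$. In the last sum, the terms that involve $\omega''$ occur for at most two indices, and each is at most $2\theta\cdot C/\theta$. The other terms sum to at most $C\ell$. ∎

The first half of the next proof follows the coordinatewise argument of Arias-Castro, Candès and Davenport [3].

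**Lemma A.2.** *Let $\pi=k/d'\le1/2$. In the simulation of Section 5.2,*
$$\Sigma:=\mathbb E\sum_{i=1}^n\|\Pi_ib_i\|_2^2\le2n\theta\Big(2\pi+\sqrt{\theta N/k}\Big)+\frac{2N}{d'}.$$

*Proof.* Orthonormalize the observed vectors $x$ separately within each stage. This gives at most $N$ adaptive observations $Y_t=\langle b_{i_t},o_t\rangle$ with $\|o_t\|_2=1$. Given $u$ and the past, $Y_t$ is Gaussian with mean $-\langle u,o_t\rangle$ and variance $1/d'$. Let $\mathcal T$ consist of these observations, all the $v_j$, and the algorithm's random seed.

Let $P_{0,j}$ and $P_{1,j}$ be the laws of $\mathcal T$ given $u_j=0$ and $u_j=\beta$. Denote their total variation distance by $\mathrm{TV}_j$. Conditioning on the other coordinates of $u$, the chain rule and Pinsker's inequality give
$$2\,\mathrm{TV}_j^2\le\mathrm{KL}(P_{0,j}\,\|\,P_{1,j})\le\frac{d'\beta^2}2\,\mathbb E\Big[\sum_to_{t,j}^2\ \Big|\ u_j=0\Big]\le d'\beta^2\,\mathbb E\sum_to_{t,j}^2.$$
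Summing over $j$ and using Cauchy–Schwarz, we get $\sum_j\mathrm{TV}_j\le d'\beta\sqrt N$.

Let $p_j=\mathbb P(u_j=\beta\mid\mathcal T)$. Then
$$\mathbb Ep_j^2=\pi\,\mathbb E[p_j\mid u_j=\beta]\le\pi\big(\mathbb E[p_j\mid u_j=0]+\mathrm{TV}_j\big)\le\pi(2\pi+\mathrm{TV}_j).$$
Consequently $\hat u=\mathbb E[u\mid\mathcal T]$ satisfies
$$\mathbb E\|\hat u\|_2^2\le\beta^2k\big(2\pi+\beta\sqrt N\big)\le\theta\big(2\pi+\sqrt{\theta N/k}\big).$$

Each $\Pi_ib_i$ is a function of $\mathcal T$, and
$$\|\Pi_ib_i\|_2^2=-\langle\Pi_ib_i,u\rangle+\langle\Pi_ib_i,\Pi_iZ_i\rangle.$$
Also $\mathbb E\sum_i\|\Pi_iZ_i\|_2^2\le N/d'$. Taking expectations and using Cauchy–Schwarz,
$$\Sigma\le\sqrt{n\Sigma\,\mathbb E\|\hat u\|_2^2}+\sqrt{\Sigma N/d'},$$
which implies the claim. ∎

## Appendix B. The continuized rate

The bound $O(\ell\sqrt{sdK}/\tau)$ is due to [12]. We include a short discrete-time derivation for exact values.

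Let $\gamma=1/(12dL)$, $a=\gamma\tau^2/(8C_1s\ell)$, $A_t=at^2$ and $\eta_t=(A_{t+1}-A_t)/\tau$. Start from $x_0=y_0=z_0=0$. For $t\ge1$, set $y_t=z_t+\mathrm e^{-E_t}(x_t-z_t)$, where $E_t$ is an independent exponential variable with mean $\eta_t/A_t$. Integration by parts gives
$$A_t\,\mathbb E[f(y_t)-f(x_t)]=\eta_t\,\mathbb E\langle\nabla f(y_t),z_t-y_t\rangle.\tag{B.1}$$

Let $x_{t+1}=y_t-\gamma g_\alpha(y_t)$, and let $z_{t+1}$ be the mirror step of (ZO-SMD) with $p=0$ and step size $\eta_t$. By smoothness and (2.2),
$$\mathbb Ef(x_{t+1})\le\mathbb Ef(y_t)-\tfrac\gamma2\mathbb E\|\nabla f(y_t)\|_2^2+2\gamma\zeta^2.$$
Multiply this inequality by $A_{t+1}$ and add (4.1). Then use (2.3), Assumption 1.2, (B.1) and the bound $C_1s\ell\eta_t^2\le\gamma A_{t+1}/2$. It follows that $\mathbb E[A_t(f(x_t)-f^*)+V(z_t,x^*)]$ increases by at most $3\gamma A_{t+1}\zeta^2+2\eta_tR\zeta$ in each step. Hence
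$$\mathbb Ef(x_T)-f^*\le\frac{C\ell^2sdLR^2}{\tau^2T^2}+3\gamma T\zeta^2+\frac{2R\zeta}\tau.$$
Taking $T=\lceil C\ell\sqrt{sdK}/\tau\rceil$ and $\alpha$ small enough gives expected error at most $\varepsilon$. ∎
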